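# Normalized Gradient Adaptation in Single-Output Linear Networks: A Stability Classification and a Universal Destabilizing Signal

Claude

*Autonomous unpublished manuscript*

## Abstract

Hyland's Adaptive Neural Control (ANC) architecture trains networks fed by a tapped delay line with a normalized gradient step. The aim is that one learning rate constant $\alpha$ should give stability for every stimulus and plant. We determine when this holds locally for networks of linear neurons with one output and $L\ge3$ taps. Closed loops are allowed. We assume noise-free data from a plant that the network can represent, zero error tolerance, and $0<\alpha<4$.

Adaptation near regular exact solutions is stable under every stimulus if and only if there is just one neuron at which paths from different taps merge. In every other network, one fixed bounded signal drives asymptotically at least half of the initial weights near almost every exact solution out of a fixed neighborhood. This signal does not depend on the network, the plant, the initial weights or $\alpha$, except that for $\alpha=2$ it is started late enough. For three taps it is
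$$\xi(n)=e^{\cos n^{2/3}}\cos\left(\tfrac{2\pi n}{3}+\sin n^{2/3}\right).$$
The classification comes from a dichotomy for all analytic parameterizations and preconditioners of such a filter. Under the same assumptions, the normalized gradient law is stable under every stimulus exactly when its flow is locally a time-rescaled mirror descent.

## 1. Introduction

An autonomous identifier does not choose the signals it receives, so it should remain stable whatever they are. For a single layer of weights, the normalized gradient algorithm has this property: with exact data the weight error never grows [2]. The ANC architecture of Hyland [1] applies the same normalization to arbitrary interconnections of neurons. Hyland proves convergence when the squared error satisfies a homogeneity inequality. He proposes that the learning rate constant can be fixed in advance for a broad class of networks, plants and stimuli. The inequality generally fails once weights are placed in series. This paper finds the linear single-output networks for which the proposal is nevertheless correct.

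We first review earlier work. Backpropagation was applied to identification and control by Narendra and Parthasarathy [3]. Chen and Khalil [4] proved local convergence for multilayer networks by using a dead zone. Hassibi, Sayed and Kailath [5] obtained a local $H^\infty$ property of backpropagation from linearization. Weight drift under weak excitation is classical when disturbances are present [6]. For nonlinear parameterizations, stable laws have been designed under convexity or monotonicity conditions [7,8]. Mirror descent laws, whose Lyapunov function is a Bregman divergence, were brought into adaptive control in [9,10].

Separately, Amid and Warmuth [11] and Li, Wang, Lee and Arora [12] studied when a reparameterized gradient flow equals a mirror descent. The latter authors did so in terms of commuting gradient fields. Azulay et al. [13] enlarged the class by rescaling time. On the negative side, Shumailov et al. [14] demonstrated attacks on training that reorder clean data with the help of the model or a surrogate.

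These works supply mirror structure as a sufficient condition for stability, and our Theorem 1 is a discrete-time version of that argument. The main new result is that the structure is also necessary. Where it is absent, instability needs no noise, no modelling error, no large step and no adversary observing the learner. A slowly modulated sum of tones, written down in advance, is enough.

Several ideas in the proof have antecedents elsewhere. The alternative between an integrating factor and free motion is Carathéodory's [15]. Shamir and Yomdin [16] used a Lie bracket test to decide whether a redundant manipulator returns to its posture after a closed path. Dragging a vector by slowly turning projections is familiar from quantum measurement [17]. Second-order averaging of oscillatory inputs is standard in geometric control [18].

The next section describes the models. Sections 3 and 4 prove the two sides of the dichotomy, and Section 5 applies it to networks.

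## 2. Description of the Models and the Update

A scalar stimulus $\xi$ passes through a delay line with $L\ge3$ taps, giving
$$x(n)=(\xi(n),\dots,\xi(n-L+1)).$$
Coordinates are numbered $0,\dots,L-1$, and $e_l$ denotes a coordinate vector. With weights $W\in\mathbf R^N$, the model outputs $\theta(W)\cdot x$. We call $\theta(W)\in\mathbf R^L$ its *filter*.

We allow a symmetric positive definite preconditioner $\Gamma(W)$. For ANC, $\Gamma=I$. The maps $\theta$ and $\Gamma$ are either analytic on a connected open set or rational. A point is *regular* if $D\theta$ has rank $L$ there. We assume that a regular point exists, so almost every point is regular. For $a\in\mathbf R^L$ put
$$X_a=\Gamma D\theta^Ta,\qquad G=D\theta\,\Gamma D\theta^T,\qquad T(a,b)=[X_a,X_b],\tag{1}$$
where $[X,Y]=(DY)X-(DX)Y$. Vector fields act on functions by differentiation. In particular $X_a\theta=Ga$, and $G$ is positive definite at regular points.

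The plant outputs $\theta^*\cdot x$, where $\theta^*=\theta(W^*)$. Write $\delta=\theta(W)-\theta^*$, so that the output error is $\varepsilon=\delta\cdot x$. The update is
$$W(n+1)=W(n)-\gamma\,\frac{\varepsilon}{x^TGx}\,X_x,\tag{2}$$
with everything on the right evaluated at time $n$. No change is made if $x^TGx=0$.

The gain $\gamma=\gamma(W,x)$ is continuous in $W$ and takes values in a fixed compact subinterval of $(0,2)$. Hyland's rule, with $J=\frac12\varepsilon^2$ and tolerance $J^*=0$, is the case $\gamma=\alpha/2$, $0<\alpha<4$. Backpropagation with a small constant step also has the form (2) near a regular $W^*$, provided $|x|$ is bounded above and away from zero.

We call $W^*$ *stable* if, for every neighborhood $U$ of $W^*$, all trajectories starting close enough to $W^*$ remain in $U$ under every bounded stimulus.

## 3. Stability of Mirror Descent Models

The deciding condition is
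$$T(a,b)\in\operatorname{span}\{X_a,X_b\}\quad\text{for all }a,b.\tag{3}$$
We also need a weaker condition, attached to a nonzero vector $u$:
$$T(a,b)\in\{X_c:c\perp u\}\quad\text{for all }a,b\perp u.\tag{4}$$
Call $u$ *tonal* if $\sum_lu_lz^{-l}$ has $L-1$ distinct zeros with a common modulus in $(0,1]$. An example is $(1,\dots,1)$.

**Lemma 1.** *The following are equivalent.*

*(i) Condition (3) holds at every regular point.*

*(ii) Condition (4) holds at every regular point for every tonal $u$.*

*(iii) Near every regular point there are coordinates $(m,y)\in\mathbf R^L\times\mathbf R^{N-L}$ and smooth functions $\kappa>0$ and $\Psi$, with $\nabla_m^2\Psi$ positive definite, such that*
$$X_a=\kappa\,a\cdot\partial_m,\qquad\theta=\nabla_m\Psi(m,y).\tag{5}$$

*Proof:* Appendix A.

Under (5), the gradient flow $\dot W=-\varepsilon X_x$ reads $\dot m=-\kappa\varepsilon x$, $\dot y=0$. This is mirror descent for $\theta$, with time rescaled by $\kappa$. When $\theta(W)=W$, it says that $\Gamma^{-1}$ is locally a positive function times a Hessian.

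**Theorem 1.** *Suppose (3) holds at every regular point, and let $W^*$ be regular. There is a constant $C$ such that, for all $W(0)$ near $W^*$ and every sequence of input vectors,*
$$\sup_n|W(n)-W^*|\le C|W(0)-W^*|,\qquad\sum_{n:\,x(n)\ne0}\frac{\varepsilon(n)^2}{|x(n)|^2}\le C|\delta(0)|^2.\tag{6}$$

*Proof:* Use the coordinates (5). Let $m^*(y)$ solve $\theta(m^*(y),y)=\theta^*$, and put
$$V=\Psi(m,y)-\Psi(m^*(y),y)-\theta^*\cdot(m-m^*(y)).$$
Near $W^*$, $V$ is comparable both to $|m-m^*(y)|^2$ and to $|\delta|^2$, and $X_xV=\kappa\varepsilon$. Since $W^*$ is a critical point of $V$, the Hessian of $V$ at $W^*$ takes the value $X_xX_xV=\kappa x^TGx$ on $X_x$.

A step has length $O(|\varepsilon|/|x|)=O(|\delta|)$. Taylor's formula gives
$$V(n+1)-V(n)=-\frac{\kappa\varepsilon^2}{x^TGx}\left(\gamma-\frac{\gamma^2}{2}+o(1)\right)\le-c\,\frac{\varepsilon^2}{|x|^2}$$
near $W^*$, because the $o(1)$ tends to zero as $W\to W^*$, uniformly in $x$.

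Since $X_xy=0$, a step changes $y$ by $O(\varepsilon^2/|x|^2)$. While the trajectory stays near $W^*$, we therefore have
$$V(n)\le V(0),\qquad |y(n)-y(0)|\le CV(0).$$
By induction it stays near $W^*$ forever, and (6) follows. □

## 4. A Signal That Destabilizes the Remaining Models

Let $u$ be a tonal unit vector with zeros $z_1,\dots,z_{L-1}$. Put $\phi(n)=n^{2/3}$ and $\nu=\phi'$. The exponent is chosen so that
$$\sum\nu(n)^3=\infty,\qquad\sum\nu(n)^4<\infty.\tag{7}$$
The *test signal* is
$$\xi(n)=\sum_jz_j^nA_j(n),\qquad A_j=\exp(p_j\sin\phi-q_j\cos\phi).\tag{8}$$
Conjugate zeros receive conjugate coefficients $p_j,q_j$, so $\xi$ is real and bounded. For $u\propto(1,\dots,1)$ the $z_j$ are roots of unity, and the tones are undamped.

**Lemma 2.** *For large $n$, any $L-1$ consecutive vectors $x(n)/|x(n)|$ are uniformly linearly independent. Moreover $x(n)\perp u+\sigma(n)$, where $\sigma(n)\perp u$ and*
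$$\begin{aligned}\sigma(n)&=\nu\,(a\cos\phi+b\sin\phi)+O(\nu^2),\\ \sigma(n+1)-\sigma(n)&=\nu^2(b\cos\phi-a\sin\phi)+O(\nu^3).\end{aligned}\tag{9}$$
*Here $a$ and $b$ are the images of $(p_j)$ and $(q_j)$ under a real linear isomorphism onto $u^\perp$.*

*Proof:* Write $x(n)=\sum_jz_j^nA_j(n)v_j(n)$, where
$$v_j(n)_l=z_j^{-l}\,\frac{A_j(n-l)}{A_j(n)}=z_j^{-l}\left(1-l\nu(p_j\cos\phi+q_j\sin\phi)+O(\nu^2)\right).$$
Regarded as a function of real $n$, the remainder has derivative $O(\nu^3)$.

The limits $v_j=(z_j^{-l})_l$ form a basis of the complexification of $u^\perp$. The $|A_j|$ are bounded above and away from zero, $A_j(n+1)/A_j(n)\to1$, and the $z_j$ have equal modulus. The first assertion now follows from invertibility of the Vandermonde matrix $(z_j^i)_{0\le i\le L-2}$.

For large $n$, the equations $(u+\sigma)\cdot v_j(n)=0$ have a unique solution $\sigma\perp u$. It is real by conjugation symmetry. To first order the equations read
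$$\sigma\cdot v_j=\nu(p_j\cos\phi+q_j\sin\phi)\sum_llu_lz_j^{-l}.$$
The last sum is nonzero because the zeros are simple. This defines the isomorphism and gives the first line of (9). Differentiating, with $\nu'=O(\nu^4)$, gives the second. □

Thus a test signal is specified by $u$ and a pair $a,b\perp u$. Up to a factor of 2, the signal in the abstract has $z_1=e^{2\pi i/3}$, $p_1=i$ and $q_1=-1$. Its vectors $a,b$ are independent.

Adaptation quickly removes the filter error in every direction but $u+\sigma(n)$. The error that remains is carried around small loops. We shall see that each step dissipates a fraction of order $\nu^4$, while the area swept out produces a drift of order $\nu^3$.

To describe the drift, let $s\perp u$, and let
$$\Pi_sv=v-(u\cdot v)(u+s)$$
be the projection onto $u^\perp$ along $u+s$. Since $G$ is positive definite, $\Pi_sG$ maps $(u+s)^\perp$ bijectively onto $u^\perp$. Call the inverse $\Lambda=\Lambda(W,s)$. Define
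$$Z(W,s)(a,b)=T(\Lambda a,\Lambda b)+X_c,\tag{10}$$
where $c\perp u+s$ is the unique vector for which $\Pi_sD\theta\,Z=0$. Abbreviate $Z(W)=Z(W,0)(a,b)$, and put
$$r=u\cdot\delta,\qquad\lambda=Zr.$$
Then $D\theta\,Z=\lambda u$. Multiplying by $u^TG^{-1}$ gives
$$\lambda=\frac{u^TG^{-1}D\theta\,T(\Lambda a,\Lambda b)}{u^TG^{-1}u}.\tag{11}$$

Along a trajectory with $r\ne0$, write
$$\delta=r(u+s),\qquad\eta=s-\sigma,\qquad\chi=|\eta|+\nu^2.$$
The vector $\eta$ measures how far the direction of the error lags behind the signal.

**Lemma 3.** *Let $K$ be a compact set of regular points. There are $n_*$, $\eta_*>0$ and $q<1$ with the following property. Suppose $n_1\ge n_*$, $W(n_1)\in K$, $r(n_1)\ne0$ and $|\eta(n_1)|\le\eta_*$. Then, up to and including the first exit from $K$, $r$ keeps its sign, steps have length $O(|r|\chi)$, and*
$$\chi(n)\le C\left(q^{\,n-n_1}|\eta(n_1)|+\nu(n)^2\right).\tag{12}$$
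*Furthermore, for each smooth function $f$ there are numbers $F(n)=f(W(n))+O(|r|(\nu+\chi))$ such that*
$$F(n+1)-F(n)=\tfrac12\nu^3r^2\,(Zf)(W(n))+O(|r|\chi^2).\tag{13}$$
*The constants do not depend on $n_1$ or on the trajectory.*

*Proof:* Appendix B.

Say that an event occurs for *half the initial weights* if its relative volume in the ball $|W(n_0)-W^*|<\rho$ has lower limit at least $\frac12$ as $\rho\to0$. We require this for every sufficiently large starting time $n_0$. If the gain never equals 1, as for ANC with $\alpha\ne2$, we require it for every $n_0\ge L$.

A signal *expels* $W^*$ if half the initial weights leave some fixed closed ball about $W^*$. It *expels the filter* if half the initial weights reach $|\delta|>c_0$, for some fixed $c_0>0$.

**Theorem 2.** *Let $u$ be a tonal unit vector for which (4) fails at some regular point. For almost every pair $a,b\perp u$, and for every independent pair if $L=3$, the test signal expels almost every $W^*$, whatever the gain. At each regular $W^*$ with $\lambda(W^*)\ne0$, it expels the filter.*

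*Consequently, either (5) holds locally and every regular $W^*$ is stable, or a single test signal expels almost every $W^*$.*

*Proof:* At a point where (4) fails, the skew form (10), with $s=0$, is not zero. So for the stated pairs $Z$ is not identically zero. After multiplication by a power of $\det(\Pi_0G|_{u^\perp})$, both $Z$ and $\lambda$ are analytic, or rational, on the whole domain. Hence almost every $W^*$ is regular and falls under one of two cases:

(a) $\lambda(W^*)\ne0$;

(b) $\lambda\equiv0$ and $Z(W^*)\ne0$.

Choose a closed ball $U$ of regular points about $W^*$. In case (a) require $\lambda\ne0$ on $U$. In case (b) require $Z(W^*)\cdot Z>0$ on $U$.

*Escape.* Consider a trajectory that satisfies the hypotheses of Lemma 3 with $K=U$. In case (a), assume also that $\lambda r>0$. Suppose it never leaves $U$. By (7) and (12), $\sum\chi^2<\infty$.

Take $f=r$. After decreasing $\eta_*$ and increasing $n_*$, we have $\frac12\le F/r\le2$, and (13) gives
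$$\log|F(n+1)|-\log|F(n)|=\frac{\nu^3r^2\lambda}{2F}+O(\chi^2).\tag{14}$$
The first term is nonnegative, so $\inf|r(n)|>0$. In case (a) that term is then at least $c\nu^3$, and (7) gives $|F|\to\infty$. In case (b), apply (13) to $f(W)=Z(W^*)\cdot W$ to obtain $f(W(n))\to\infty$. Both conclusions contradict boundedness, so the trajectory leaves $U$.

In case (a), summing (13) for $f=r$ up to the exit time gives $\sum\nu^3r^2\le C\max|r|$. Summing it for each coordinate function then gives
$$|W(n)-W(n_1)|\le C\max|r|.$$
If $W(n_1)$ is near the center of $U$, leaving $U$ therefore forces $\max|r|>c_0$.

*Entry.* It remains to show that half the initial weights meet these hypotheses. Consider the linear recursion
$$\bar\delta(n+1)=\left(I-\gamma\,\frac{Gxx^T}{x^TGx}\right)\bar\delta(n),\tag{15}$$
with $G$ and $\gamma$ evaluated at $W^*$. Each step lowers $\bar\delta^TG^{-1}\bar\delta$ by $\gamma(2-\gamma)(\bar\delta\cdot x)^2/x^TGx$. So this quadratic form converges, and both the steps and $\bar\delta\cdot x/|x|$ tend to zero. By Lemma 2, the component of $\bar\delta$ in $u^\perp$ tends to zero. Hence
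$$\bar\delta(n)\to\ell(\bar\delta(n_0))\,u$$
for some linear functional $\ell$.

Recursion (15) is itself an instance of (2), with constant vector fields and $Z=0$. For large $n_0$, start it at $u+\sigma(n_0)$. Equation (14) shows that the limit is nonzero, so $\ell\ne0$. If $\gamma$ never equals 1, every factor in (15) is invertible, and $\ell\ne0$ for every starting time.

Now take $W(n_0)=W^*+\rho v$, where $\ell(D\theta(W^*)v)$ is nonzero and, in case (a), has the sign of $\lambda(W^*)$. These $v$ include an open half-space. On each finite time interval, as $\rho\to0$, $\delta(n)/\rho$ converges to the solution of (15) that starts at $D\theta(W^*)v$. The lag of that solution tends to zero.

We may therefore choose $n_1$ as large as we wish, and then $\rho$ small, so that $|\eta(n_1)|$ and $|W(n_1)-W^*|$ are as small as we wish and $r(n_1)$ has the required sign. Fatou's lemma gives the fraction $\frac12$.

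The last assertion of the theorem follows from Lemma 1 and Theorem 1. □

For a general model, the test signal supplied by Lemma 1 may have damped tones, to which the normalized rule is insensitive. For networks, undamped tones always suffice, as we show next.

## 5. Classification of Linear Networks

A *linear network* is a finite directed graph with $L$ input nodes, which have no incoming edges, and one output node $o$. Every node lies on a walk from an input to $o$. Each edge has its own adjustable weight, each non-input node forms the weighted sum of its incoming signals, and $\Gamma=I$. Cycles are permitted. As in [1], their signals are determined by solving the node equations simultaneously.

A *path* is a walk without repeated nodes. A node is a *junction* if two paths from different inputs end there and have no other node in common. If two paths from different inputs meet, then the first node of one that lies on the other is a junction. In particular, every network has a junction.

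From now on, $u\propto(1,\dots,1)$.

**Theorem 3.** *In a linear network with exactly one junction, every regular $W^*$ is stable and satisfies (6).*

*For almost every pair $a,b\perp u$, and for every independent pair if $L=3$, the undamped test signal expels almost every $W^*$ in every linear network with $L$ inputs and more than one junction.*

*Proof:* Regard the weights as a matrix, with entry $W_{st}$ on the edge $s\to t$, and put $P=(I-W)^{-1}$. Define
$$\Phi_s=(P_{is})_{i\text{ input}},\qquad B_t=P_{to},\qquad N_t=\sum_{j\to k}P_{tj}B_k^2\,\Phi_j.$$
The first two are the forward and backward signals, and $\theta=\Phi_o$.

Since $\partial P_{st}/\partial W_{jk}=P_{sj}P_{kt}$, the component of $X_a$ on the edge $s\to t$ is $(\Phi_s\cdot a)B_t$. It follows that $X_aB_t=N_t\cdot a$, and that
$$X_a(\Phi_s\cdot b)=\sum_{j\to k}(\Phi_j\cdot a)(\Phi_j\cdot b)B_kP_{ks}.$$
The last expression is symmetric in $a$ and $b$. Hence
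$$T(a,b)_{st}=(N_t\cdot a)(\Phi_s\cdot b)-(N_t\cdot b)(\Phi_s\cdot a).\tag{16}$$

*One junction implies (3).* Let $h$ be the only junction. A node reached from input $i$ by a path avoiding $h$ cannot be reached from any other input, since that would produce a second junction. In particular, such a node is not $o$ and cannot be reached from $h$. Splitting each walk at its first visit to $h$ gives
$$\theta_i=gf_i,$$
where $g,f_0,\dots,f_{L-1}$ depend on disjoint sets of weights.

Thus $X_a=(f\cdot a)\nabla g+g\sum_ia_i\nabla f_i$, and the fields $\nabla g,\nabla f_0,\dots,\nabla f_{L-1}$ commute. At a regular point $g\ne0$, and direct calculation gives
$$T(a,b)=\frac{|\nabla g|^2}{g}\big((f\cdot a)X_b-(f\cdot b)X_a\big).$$
So Theorem 1 applies.

*Condition (4) implies one junction.* Suppose (4) holds at every regular point. Small positive weights are regular, because $X_a$ has component $a_iB_t$ on an edge from input $i$ to $t$. At such weights, for any $a,b\perp u$, there is $c\perp u$ satisfying
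$$\Phi_s\cdot c=\frac{(N_t\cdot a)(\Phi_s\cdot b)-(N_t\cdot b)(\Phi_s\cdot a)}{B_t}\quad\text{on every edge }s\to t.\tag{17}$$

Let $h\ne o$ be a junction, with paths from inputs $i$ and $j$ as in the definition. Let $S$ be the set of inputs all of whose walks to $o$ visit $h$. We claim that $S$ contains every input.

Multiply the weights leaving $h$ by $\tau$, and let $\tau\downarrow0$. If a node $t$ has a walk to $o$ avoiding $h$, then $B_t$ has a positive limit, so $\tau N_t/B_t\to0$. Otherwise
$$B_t=\tau k_1P_{th}+O(\tau^2),\qquad N_t\to k_2P_{th}\Phi_h.$$
Here $k_1=\sum_{h\to k}W_{hk}B_k$, with unscaled $W_{hk}$, and $k_2=\sum_{h\to k}B_k^2$. The quantities $P_{th}$, $B_k$ and $\Phi_h$ are evaluated at $\tau=0$. The limit of $N_t$ holds because a surviving term from an edge not leaving $h$ would give a walk from $t$ to $o$ avoiding $h$. Since $k_1$, $k_2$ and $P_{th}$ are positive, in this case $\tau N_t/B_t\to(k_2/k_1)\Phi_h$.

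Apply (17) to one edge out of each input. For an input outside $S$, choose the first edge of a walk to $o$ that avoids $h$. We obtain
$$\frac{k_1}{k_2}\,\tau c\to(\Phi_h\cdot a)\,b_S-(\Phi_h\cdot b)\,a_S,\tag{18}$$
where the subscript $S$ sets the coordinates outside $S$ to zero. The identities derived below extend by continuity to small nonnegative weights.

Suppose $S$ is nonempty and proper. Since $u\cdot c=0$ for all $a,b\perp u$, (18) gives $\Phi_h\wedge u_S\wedge u=0$. Thus $\Phi_h\in\operatorname{span}\{u_S,u\}$. Keeping positive weights only along one of the two paths to $h$ puts $e_i$ in this plane, and likewise $e_j$. Then $u\in\operatorname{span}\{e_i,e_j\}$, which is false for $L\ge3$.

Suppose $S$ is empty. Then $\tau c\to0$, and (17) on an edge $s\to h$ gives $\Phi_h\wedge\Phi_s\wedge u=0$. Keep positive weights only along the two paths, and let $s$ precede $h$ on the first of them. This gives $e_i\wedge e_j\wedge u=0$, which is again false.

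So every junction lies on every walk from an input to $o$. Suppose there were two junctions. A path from an input to $o$ meets both, say $h$ before $h'$, so $h'$ has a path to $o$ avoiding $h$. One of the two paths defining the junction $h'$ also avoids $h$. Together they form a walk from an input to $o$ that avoids $h$, a contradiction.

Thus (4) fails in every network with more than one junction. Theorem 2 applies to each such network, and there are only countably many. □

Theorem 3 concerns the weights, which might move without changing the filter. In the usual layered architectures the filter is lost as well.

**Theorem 4.** *For almost every pair $a,b\perp u$, and for every independent pair if $L=3$, the undamped test signal expels the filter at almost every $W^*$ in each of the following models, with $\Gamma=I$:*

*(i) a fully connected layered linear network of any depth, with at least two neurons in its first hidden layer;*

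*(ii) two of Hyland's upper triangular synapses in series, read at the top neuron, with output $\sum_jv_j\sum_{l\ge j}V_{jl}x_l$;*

*(iii) a cascade of two adjustable finite impulse response filters, each with at least two taps.*

*Proof:* By (11), analyticity and Theorem 2, it suffices to find a regular point and vectors $a,b\perp u$ for which the entries of $c=G^{-1}D\theta\,T(a,b)$ have nonzero sum. For the first two models we use (16) and $G=\sum_{s\to t}B_t^2\Phi_s\Phi_s^T$.

(i) Let there be $H$ hidden layers. Put weight 1 along one path from input 0 to the output, and on the edge from input 1 to a second neuron of the first hidden layer. Set all other weights to zero. With $a=e_0-e_2$ and $b=e_1-e_2$,
$$G=I+He_0e_0^T+e_1e_1^T,\qquad D\theta\,T=Hb+(H-1)e_1.$$
The entries of $c$ sum to $-\frac12$.

(ii) Take $v_0=v_1=V_{11}=1$ and all other weights zero. With $a=e_1-e_2$ and $b=e_0-e_2$,
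$$G=\operatorname{diag}(1,3,2,\dots,2),\qquad D\theta\,T=-e_2.$$
The sum is again $-\frac12$.

(iii) Here $\theta$ is the convolution of $g\in\mathbf R^k$ and $h\in\mathbf R^m$, and $L=k+m-1$. At $g=te_0$, $h=e_{m-1}$ with $t>0$, the field $X_c$ has $g_i$-component $c_{i+m-1}$ and $h_j$-component $tc_j$. So the point is regular. The fields $X_c$ span the tangent spaces of the nearby level sets of $|g|^2-|h|^2$, and therefore $T(a,b)=X_c$.

The $g_i$-component of $T(a,b)$ is $t\sum_{j<m}(a_jb_{i+j}-b_ja_{i+j})$. Its $h$-components do not depend on $t$. Hence
$$\sum_lc_l=t\sum_{i<k,\ j<m}(a_jb_{i+j}-b_ja_{i+j})+O(1/t).$$
For $a=e_{m-1}-e_0$ and $b=e_{L-1}-e_0$, the double sum is 1 or 2. Take $t$ large. □

The next example has only four weights. It shows that the excursion can be arbitrarily large.

**Theorem 5.** *Let $L=3$ and $\Gamma=I$, and let the output be $v(w_0x_0+w_1x_1)+w_2x_2$. Apply the signal in the abstract. For every $W^*$ with $\theta_0^*\ne\theta_1^*$ and every $R>0$, half the initial weights reach $|\theta-\theta^*|>R$.*

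*Proof:* Points with $v\ne0$ are regular. There $T(a,b)=X_c$, with
$$c=\frac{a_0b_1-a_1b_0}{v}\,(-w_1,w_0,0),\qquad\sum_lc_l=(a_0b_1-a_1b_0)\,\frac{\theta_0-\theta_1}{v^2}.$$
For independent $a,b\perp u$ we have $a_0b_1-a_1b_0\ne0$. Also $\Lambda(W,0)$ has positive determinant on $u^\perp$. By (11), $\lambda$ is therefore $\theta_0-\theta_1$ times a nonvanishing function of fixed sign.

Put $Q=v^2-w_0^2-w_1^2$, and define $K$ by
$$|r|\le R,\qquad|\delta-ru|\le\tfrac12|\theta_0^*-\theta_1^*|,\qquad|Q-Q(W^*)|\le1.$$
This set is compact. Since $u_0=u_1$, the difference $\theta_0-\theta_1$ is nonzero and keeps its sign on $K$. So $K$ consists of regular points, and $\lambda$ is nonzero with fixed sign there.

The proof of Theorem 2 shows that half the initial weights leave $K$. It also allows us to take $n_1$ arbitrarily large and $|\eta(n_1)|$ and $|W(n_1)-W^*|$ arbitrarily small. By (12), $|\delta-ru|=|r||s|$ then stays arbitrarily small up to the exit. Since $Q$ is quadratic and $X_aQ=0$, its total change is $O(\sum\chi^2)$, which is also arbitrarily small. The exit must therefore occur through $|r|>R$. □

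The test signal is not persistently exciting, and so far the tolerance has been zero and the neurons linear. Since each escape takes finite time, these features can be relaxed as follows.

**Corollary.** *Suppose the undamped test signal expels $W^*$ from a ball $U$ under the ANC rule in a linear network. For every $\rho>0$ there is a periodic, persistently exciting stimulus that drives an open set of initial weights within $\rho$ of $W^*$ out of $U$. This remains true for all sufficiently small $J^*>0$, depending on $\rho$.*

*If the network is acyclic, then $W^*$ is also unstable, with $J^*=0$, when the neurons of both model and plant are replaced by tanh neurons without biases.*

*Proof:* Take an escaping trajectory that starts late enough for all inputs to be nonzero. Cut the stimulus after the exit, append an isolated impulse, and repeat the result periodically. Exit from a closed ball at a given time persists under small uniform changes of the finitely many update maps and of the initial weights.

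A tolerance $J^*$ changes these maps by $O(\sqrt{J^*})$. For tanh neurons, multiply the stimulus by a factor tending to zero. After division by this factor, the output and its weight gradient converge locally uniformly to those of the linear network. The normalized update therefore converges too. □

## 6. Conclusion

For linear networks with one output, at least three taps and zero error tolerance, local stability under arbitrary stimuli is decided by the wiring. With one junction, every $0<\alpha<4$ works. With more than one, no such $\alpha$ works at almost any exact solution, and a single modulated multi-tone signal exhibits the failure. For general analytic parameterizations and preconditioners, the stable laws are exactly the time-rescaled mirror descents.

The drift is slow, and we have not tried to optimize its speed. We have not treated two-tap models or the array-valued errors that ANC also permits. Nor have we determined all networks in which the filter, as well as the weights, is expelled.

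## Appendix A: Proof of Lemma 1

The implications (iii) ⇒ (i) ⇒ (ii) are immediate.

**(ii) ⇒ (i).** We first show that no nonzero quadratic form vanishes on all tonal vectors. Take real numbers $c_l=c_{L-1-l}$ close to 1. The zeros of $\sum c_lz^l$ are simple and close to the nontrivial $L$th roots of unity. They are invariant as a set under $z\mapsto1/\bar z$, so they lie on the unit circle. Hence $u_l=\varrho^lc_l$ is tonal for $0<\varrho\le1$.

This substitution turns $u_ku_l$ into $\varrho^{k+l}c_kc_l$. If indices are measured from $(L-1)/2$, that monomial determines the sum of the two indices and the sum of their squares. It therefore determines $\{k,l\}$. Distinct quadratic monomials thus remain distinct, which proves the claim. In particular, the tonal vectors span $\mathbf R^L$.

Fix a regular point. A skew form $\omega$ vanishes on $u^\perp$ exactly when $u\wedge\omega=0$. Apply this to each component of $T$ transverse to $\{X_c:c\in\mathbf R^L\}$. The condition is linear in $u$, so it holds for all $u$. Since $L\ge3$, these components vanish. We may write $T(a,b)=X_{t(a,b)}$.

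Condition (4) now reads $u\wedge(u\cdot t)=0$. This is quadratic in $u$, so it too holds for all $u$. Hence $t(a,b)$ is orthogonal to every vector orthogonal to both $a$ and $b$, which is (3).

**(i) ⇒ (iii).** For $a\ne0$, every nonzero vector is an eigenvector of the map induced by $t(a,\cdot)$ on $\mathbf R^L/\mathbf Ra$. That map is therefore a scalar,
$$\beta(a)=\frac{\operatorname{tr}t(a,\cdot)}{L-1},$$
which is linear in $a$ and analytic in $W$. By skew symmetry,
$$[X_a,X_b]=\beta(a)X_b-\beta(b)X_a.\tag{A.1}$$

Insert (A.1) in the Jacobi identity for three independent vectors. The terms quadratic in $\beta$ cancel, and the rest give $X_a\beta(b)=X_b\beta(a)$.

By the Frobenius theorem, the fields $X_a$ are tangent to a local foliation with leaves $\{y=\text{const}\}$. On each leaf, the one-form $X_a\mapsto\beta(a)$ has exterior derivative
$$X_a\beta(b)-X_b\beta(a)-\beta(t(a,b))=0.$$
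The Poincaré lemma, with $y$ as a parameter, gives $\kappa>0$ with $X_a\log\kappa=\beta(a)$. By (A.1), the fields $X_a/\kappa$ commute. Their flows supply coordinates $m$ with $X_a=\kappa\,a\cdot\partial_m$.

Finally, $\partial\theta/\partial m=G/\kappa$ is symmetric and positive definite. Hence $\theta=\nabla_m\Psi$, with $\Psi$ as required. □

## Appendix B: Proof of Lemma 3

Rescale the inputs to unit length while retaining the gain values. This does not change (2). All estimates are uniform on a compact neighborhood of $K$ consisting of regular points. There $r$ is bounded. We write $\Delta$ for a one-step increment.

**Step 1: the lag.** Since $x\perp u+\sigma$, we have $\varepsilon=r\,\eta\cdot x$. For small $\chi$ it follows that
$$|\Delta W|+|\Delta r|\le C|r|\chi,\qquad|\Delta s|\le C\chi,\qquad\chi(n+1)\le C\chi(n).\tag{B.1}$$
In particular, $r$ keeps its sign.

Let $D(n)$ be the distance from $\delta(n)/r(n)$ to the line $\mathbf R(u+\sigma(n))$, in the norm defined by $G(W(n))^{-1}$. It is comparable to $|\eta(n)|$.

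Compare the next $L-1$ steps with a frozen recursion of the form (15). This recursion uses the fixed matrix $G=G(W(n))$, the actual gains, and the inputs projected orthogonally onto $(u+\sigma(n))^\perp$. The projection changes each input by $O(\nu^2)$.

The frozen recursion fixes the line pointwise. Each of its steps lowers the squared distance of $\bar\delta$ to the line by $\gamma(2-\gamma)(\bar\delta\cdot x)^2/x^TGx$. If no step lowers it, then $\bar\delta$ is orthogonal to all $L-1$ inputs, and so lies on the line. By Lemma 2 and compactness, these steps together contract the distance by a uniform factor $q_0<1$.

By (B.1), the actual and frozen filter errors differ by $O(|r|(\nu^2+\chi^2))$ after these steps. Meanwhile the line moves by $O(\nu^2)$, and the norm and $r$ change by factors $1+O(\chi)$. Therefore
$$D(n+L-1)\le q_0D(n)+C\left(D(n)^2+\nu(n)^2\right).$$
For small $\eta_*$ and large $n_*$, induction keeps $CD\le(1-q_0)/2$. Iterating this inequality, and using (B.1) at intermediate times, proves (12).

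**Step 2: the weight increment.** We have $\Delta W=X_c$, where $c=-\gamma\varepsilon x/x^TGx$. Since $c\cdot\delta=O(\varepsilon^2)$,
$$c\cdot(u+s)=O(|r|\chi^2).$$
Expanding $s=\delta/r-u$ gives
$$r\Delta s=\Pi_sGc+O(|r|\chi^2).$$
Together these yield
$$\Delta W=rX_{\Lambda\Delta s}+O(|r|\chi^2).\tag{B.2}$$

**Step 3: the bracket.** Let $h_i$ be an orthonormal basis of $u^\perp$, with coordinates $s_i$. Treat $(W,s)$ as independent variables, and define the smooth fields
$$Y_i=\partial_{s_i}+r(W)\,X_{\Lambda(W,s)h_i}.$$
By the definition of $\Lambda$, they are tangent to the graph $\{\delta(W)=r(W)(u+s),\ r\ne0\}$, on which the trajectory lies.

Use $W$ as the coordinate on this graph. Then $Y_i=X_{c_i}$, with $c_i=r\Lambda h_i\perp\delta$, and
$$[Y_i,Y_k]=T(c_i,c_k)+X_{Y_ic_k-Y_kc_i}.$$
Differentiating $\delta\cdot c_k=0$ gives $\delta\cdot Y_ic_k=-c_k^TGc_i$, which is symmetric in $i$ and $k$. So $Y_ic_k-Y_kc_i\perp u+s$. Also $[Y_i,Y_k]s=0$, that is, $\Pi_sD\theta\,[Y_i,Y_k]=0$. These two properties characterize (10). On the graph, therefore,
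$$[Y_i,Y_k]=r^2Z(W,s)(h_i,h_k).\tag{B.3}$$

**Step 4: removal of the oscillation.** Put
$$\tilde f=f-\sum_is_iY_if+\tfrac12\sum_{i,j}s_is_jY_iY_jf.$$
Both $Y_if$ and $Y_ir$ are $r$ times a smooth function. The same is then true of every iterated derivative of $f$ along the $Y_i$. Hence $\tilde f-f=O(|r||s|)$, and direct differentiation gives
$$Y_k\tilde f=\tfrac12\sum_is_i[Y_i,Y_k]f+O(|r||s|^2).$$

By (B.2), the increment of $(W,s)$ is $\sum_k\Delta s_kY_k$, with an error $O(|r|\chi^2)$ in $W$ alone. The second-order Taylor remainder of $\tilde f$ is also $O(|r|\chi^2)$, because $\Delta W=O(|r|\chi)$ and the $s$-derivatives of $\tilde f$ carry a factor $r$. Using $|s|^2\le C\chi$ and (B.3), we obtain
$$\Delta\tilde f=\Omega(s,\Delta s)+O(|r|\chi^2),\qquad\Omega(\cdot,\cdot)=\tfrac12r^2Z(W,0)(\cdot,\cdot)f.$$

The skew form $\Omega$ satisfies $\Omega=O(r^2)$ and $\Delta\Omega=O(r^2\chi)$. Substitute $s=\sigma+\eta$. By (9) and (B.1),
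$$\begin{aligned}\Omega(\sigma,\Delta\sigma)&=\nu^3\Omega(a,b)+O(r^2\nu^4),\\ \Omega(\sigma,\Delta\eta)&=\Delta\big(\Omega(\sigma,\eta)\big)+O(r^2\chi^2),\\ \Omega(\eta,\Delta s)&=O(r^2\chi^2).\end{aligned}$$
The three left sides add up to $\Omega(s,\Delta s)$. Thus
$$F=\tilde f-\Omega(\sigma,\eta)$$
satisfies (13), and $F-f=O(|r|(\nu+\chi))$. □
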